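# The complexity of cardinality constrained quadratic optimization with a prescribed spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Li showed that cardinality constrained quadratic optimization is polynomially solvable when all but a fixed number of eigenvalues equal the largest one. We ask which spectra make the problem tractable. We prescribe efficiently computable eigenvalues $\lambda_1\le\dots\le\lambda_n$, leave all other data arbitrary, and put $\kappa_j=\lambda_{n-j}/\lambda_{j+1}$. Approximation ratios refer to the excess over the unconstrained minimum.

Suppose first that $\lambda_n$ is within a constant factor of the median eigenvalue. Under Gap-ETH, a polynomial-time approximation scheme exists if and only if for every $\varepsilon>0$ there is a $C$ with $\kappa_j\le(1+\varepsilon)n^{C/j}$ for all $j\ge C$. For arbitrary spectra, we attain the ratio $(1+\varepsilon)\kappa_k$ in time $(n/\varepsilon)^{O(k+1)}$ times a polynomial in the input length. The same method gives a fully polynomial scheme for positive definite matrices given as positive diagonal plus fixed rank. Finally, under ETH, the condition of Gao and Li is necessary for exact polynomial solvability. Both hypotheses are used in their almost-everywhere form, and the algorithms are unconditional.

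**Keywords:** Cardinality constrained quadratic optimization, subset selection, outlying eigenvalues, approximation scheme, exponential time hypothesis

## 1 Introduction

The subject of this paper is the cardinality constrained quadratic optimization problem

$$
(\mathcal P):\quad \min_x\ \rho(x)=(x-h)'Q(x-h)\qquad\text{subject to}\quad x\in\Delta(s)=\{x\in\mathbb R^n : |\operatorname{supp}x|\le s\},
$$

where $Q\succ0$ and $h$ are rational. Minimizing $\frac12x'Qx+q'x$ over $\Delta(s)$ is the same problem with $h=-Q^{-1}q$. In best subset selection, $\rho$ is the increase in squared residual caused by the sparsity requirement. All approximation ratios refer to $\rho$.

Problem $(\mathcal P)$ is NP-hard. Some tractable cases come from the zero pattern of the data [6], [9]. Gao and Li [14] found one that depends on the eigenvalues alone: if only $k$ of them lie below the largest, then $O(n^{2k})$ convex subproblems suffice.

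Less is known when some eigenvalues lie above the bulk, as they do in factor models. Bienstock and Chen [3] compute superoptimal but slightly infeasible solutions. For sparse ridge regression with data of fixed rank $r\ge2$, Yi and Li [22] prove NP-hardness and obtain the ratio $s/(s-r+1)$ when $s\ge r$. Kelner, Koehler, Meka and Rohatgi [16], [17] use trimmed condition numbers to bound sample complexity under Gaussian designs. Lin, Mirrokni and Woodruff [18] show that, under the Small-Set Expansion Hypothesis, the condition number governs how much extra sparsity is needed. To our knowledge, the complexity of $(\mathcal P)$ for a *given* spectrum has not been determined.

We study this question at four levels of accuracy (Theorem 2.1). The lower bounds use the almost-everywhere forms of the Exponential Time Hypothesis (ETH) and of Gap-ETH.

- For spectra whose largest eigenvalue is within a constant factor of the median, we determine under Gap-ETH when a constant ratio, and when every ratio $1+\varepsilon$, is attainable in polynomial time. The criterion allows a growing number of eigenvalues to tend to zero on many scales. A net on their eigenspace can then have superpolynomial size, and our main algorithm avoids enumerating it.
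- For all spectra, we determine under ETH when every inverse polynomial accuracy is attainable in polynomial time.
- For all spectra, we determine the best constant ratio attainable in subexponential time, under ETH and the Small-Set Expansion Hypothesis.
- For all spectra, we determine under ETH the time needed for exact solution, up to a polynomial. The class of [14] is the only polynomial one.

Section 2 states the classification and treats spectra with few outlying eigenvalues. Section 3 gives the algorithm for many scales, and Section 4 proves the lower bounds. An example and conclusions follow in Sections 5 and 6.

We write $v(\cdot)$ for an optimal value, $L$ for the input length, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Row $i$ and column $j$ of $U$ are $U_i$ and $U^j$. The restriction $x_T$ is padded with zeros when convenient, $\circ$ is the entrywise product, and $\log$ has base 2.

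## 2 Solution schemes for few outlying eigenvalues

### 2.1 Preliminary

Put $\Sigma=Q^{-1}$. For $T\subseteq[n]$,

$$
\rho(T):=\min\{\rho(x):x_T=0\}=h_T'(\Sigma_{TT})^{-1}h_T,\qquad v(\mathcal P)=\min_{|T|=n-s}\rho(T). \tag{1}
$$

**Definition 2.1.** Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$. Their median is $\bar\lambda=\lambda_{\lceil n/2\rceil}$. Following [14], the *degree of freedom* $k^\circ$ is the number of eigenvalues smaller than $\lambda_n$. The *trimmed condition numbers* are $\kappa_j=\lambda_{n-j}/\lambda_{j+1}$ for $j<n/2$, and $\kappa_j=1$ otherwise. We put $E(n,k)=k\log(2n/k)$ and $E(n,0)=0$.

A *spectral class* is specified by one positive rational spectrum for each $n$, computable in time $n^{O(1)}$. It consists of all instances with that spectrum.

A *formula* is an instance of 1-in-3 satisfiability: each clause has three literals on distinct variables, exactly one of which must be true. In a *gap formula*, every variable occurs in at most $d_0$ clauses, and either the formula is satisfiable or every assignment violates a fraction $\gamma_0$ of the clauses. We use three hypotheses.

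- **ETH** [15]. For some $c_0>0$, every algorithm deciding formulas needs time $2^{c_0\nu}$ on some formula with at most $\nu$ clauses, for all large $\nu$.
- **Gap-ETH** [11], [19]. The same holds for gap formulas, for some constants $d_0$ and $\gamma_0>0$.
- **SSEH** [21]. For every $\eta>0$ the following is NP-hard. Given a symmetric doubly stochastic matrix $P$ and an integer $t\ge2$, decide whether $\mathbf 1_T'P\mathbf 1_T\ge(1-\eta)t$ for some $T$ of size $t$, or $\mathbf 1_T'P\mathbf 1_T\le\eta t$ for all such $T$.

The first two follow from their 3-SAT versions by sparsification and standard linear-size reductions. We need the almost-everywhere form ("for all large $\nu$") because a spectral class may be hard only on a sparse set of dimensions.

**Theorem 2.1.** *Consider any spectral class.*

*(i) Assume Gap-ETH, and suppose that $\lambda_n/\bar\lambda$ is bounded. Some constant ratio is attainable in polynomial time if and only if there is a $C$ such that*

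$$
\kappa_j\le C\,n^{C/j}\quad\text{for all } n \text{ and all } j\ge C.
$$

*A polynomial-time approximation scheme exists if and only if for every $\varepsilon>0$ there is a $C$ such that*

$$
\kappa_j\le(1+\varepsilon)\,n^{C/j}\quad\text{for all } n \text{ and all } j\ge C.
$$

*(ii) Assume ETH. The ratio $1+n^{-p}$ is attainable in polynomial time for every fixed $p$ if and only if for every $p$ there is a $k$ such that $\kappa_k\le1+n^{-p}$ for all $n$.*

*(iii) Assume ETH and SSEH. The infimum of the constant ratios attainable in time $2^{n^\gamma}L^{O(1)}$ for every $\gamma>0$ equals*

$$
\kappa^*=\sup_{\gamma>0}\ \limsup_{n\to\infty}\ \kappa_{\lceil n^\gamma\rceil}\in[1,\infty].
$$

*(iv) The class is solvable exactly in time $2^{O(E(n,k^\circ))}L^{O(1)}$. Under ETH, every exact algorithm needs time $2^{\Omega(E(n,k^\circ))}/n^{O(1)}$ on instances of length $n^{O(1)}$, so the class is polynomial if and only if $k^\circ$ is bounded.*

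The algorithms are deterministic and use no hypothesis. They do not require the eigenvalues to be rational or known. We begin with a rational diagonalization; see Del Pia [8] for a full treatment of rational Jacobi rotations.

**Lemma 2.1.** *Given a rational symmetric $M$ and $\delta>0$, a rational orthogonal $\Gamma$ and a rational diagonal $\Lambda$ with $\|M-\Gamma\Lambda\Gamma'\|\le\delta$ can be found in time polynomial in the length of $M$ and in $\log(1/\delta)$.*

*Proof.* While the off-diagonal part has Frobenius norm above $\delta$, rotate in the plane of its largest entry. Use a rotation with cosine $(1-t^2)/(1+t^2)$ and sine $2t/(1+t^2)$, where $t$ is rational and accurate enough to halve that entry. Polynomially many bits suffice. The squared off-diagonal norm shrinks by a factor of at most $1-n^{-2}$, so there are polynomially many steps. Bit lengths grow additively. □

We also use the standard bound that $N$ affine functions on $\mathbb R^d$ have at most

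$$
\sum_{j\le d}2^j\binom Nj\le\big(2e(1+N/d)\big)^d \tag{2}
$$

sign vectors. These can be listed by adding one function at a time and solving linear programs. The next statement sharpens the enumeration in [14].

**Proposition 2.1.** *Problem $(\mathcal P)$ is solvable in time $2^{O(E(n,k^\circ))}L^{O(1)}$.*

*Proof.* If $k^\circ\ge n/2$, try all supports. Otherwise $\lambda_n$ has multiplicity above $n/2$. It is then rational and can be computed from the characteristic polynomial.

Let $N=\lambda_nI-Q\succeq0$, let $x^*$ be optimal, and put $z=h+N(x^*-h)/\lambda_n$. Then

$$
\rho(x)=\lambda_n\|x-z\|^2-(x-x^*)'N(x-x^*)+\text{const}.
$$

So every point of $\Delta(s)$ nearest to $z$ is optimal. Let $\tau$ be the $s$-th largest $|z_i|$. The signs of the $2n$ numbers $z_i\pm\tau$ determine a set of $s$ largest coordinates of $z$. Since $(z,\tau)$ lies in a known affine space of dimension $k^\circ+1$, we can list these sign vectors by (2) and evaluate (1) for each. □

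### 2.2 A dynamic programming approach

The key step is a short list of supports whose size does not depend on any condition number.

**Lemma 2.2.** *Given a rational subspace $V\subseteq\mathbb R^n$ of dimension $d\ge1$ and $\varepsilon\in(0,1/2]$, one can list $s$-element sets in time $(n/\varepsilon)^{O(d)}L^{O(1)}$ so that the following holds. For every $x\in\Delta(s)$ and $v\in V$, some $\tilde x$ supported in a listed set satisfies*

$$
\tilde x-x\perp V,\qquad\|\tilde x-v\|\le(1+\varepsilon)\|x-v\|.
$$

*Proof.* Let the columns of $U$ form a basis of $V$. A set $B$ of independent rows *dominates* $i$ if $U_i=\sum_{b\in B}a^B_{ib}U_b$ with all $|a^B_{ib}|\le1$. By Cramer's rule, every set of rows is dominated by a basis of maximum volume within it. This is a barycentric spanner [2]. A related use of guessed rows for normalization appears in [5].

*The list.* Put $\delta=1/\lceil5n^3/\varepsilon\rceil$ and $G=\delta\mathbb Z\cap[-1,1]$. Enumerate disjoint sets $B_0,B_1$, each consisting of independent rows, and vectors $g\in G^{B_0}$. Let $J$ consist of the indices outside $B_0\cup B_1$ that both sets dominate. Let $S_1$ consist of $B_1$ and the indices not dominated by $B_0$.

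For each $i\in J$ we select either the *zero option* $t_i=-\sum_ba^{B_0}_{ib}g_b$ or a *support option* $t_i\in G$. The *label* of a selection consists of its number of support options and the integers

$$
\sum_{i\in J}\big\lfloor a^{B_1}_{ib}t_i/\delta\big\rfloor,\qquad b\in B_1.
$$

Since $|t_i|\le d$, there are $(n/\varepsilon)^{O(d)}$ labels. Labels are additive over $i$, so dynamic programming finds a selection minimizing $\|t\|^2$ for each of them. We list $S_1$ together with the support options of that selection, whenever this set has $s$ elements.

*Correctness.* Let $S\supseteq\operatorname{supp}x$ have size $s$, and put $T=[n]\setminus S$ and $y=x-v$. Take $B_0\subseteq T$ dominating $T$ and $B_1\subseteq S$ dominating $S$. Then $S_1=S\setminus J$. If $y=0$, then $v$ vanishes on $B_0$ and hence on $J$, so $\tilde x=x$ works.

Otherwise scale so that $\|y\|=1$. For $b\in B_0$ we have $|v_b|=|y_b|\le1$, so we may take $|g_b-v_b|\le\delta$. Every zero option is then within $d\delta$ of $-v_i$. Hence some selection $t^*$, with support options on $J\cap S$, satisfies $|t_i^*-y_i|\le d\delta$ for all $i\in J$. The program finds a selection $t$ with the same label and $\|t\|\le\|t^*\|$.

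Define $\hat y_i=y_i$ outside $J$, $\hat y_i=-v_i$ at the zero options of $t$, and $\hat y_i=t_i$ at its support options. Then $\|\hat y\|\le1+2\sqrt n\,d\delta$. Equality of the labels gives

$$
U'(\hat y-y)=\sum_{b\in B_1}e_bU_b',\qquad |e_b|=\Big|\sum_{i\in J}a^{B_1}_{ib}(\hat y_i-y_i)\Big|\le3nd\delta.
$$

Subtract $e_b$ from coordinate $b$ of $\hat y$ for each $b\in B_1$, and call the result $\tilde y$. Then $U'\tilde y=U'y$ and $\|\tilde y\|\le1+5n^3\delta$. The vector $\tilde x=v+\tilde y$ is supported in the listed set. □

**Theorem 2.2.** *Let $Q=D+N\succ0$ be given with $D$ positive diagonal and $\operatorname{rank}N\le k$, where $N$ may be indefinite. Problem $(\mathcal P)$ with $m\ge0$ additional constraints $Bx\le b$ can be solved within ratio $1+\varepsilon$, for $\varepsilon\le1/2$, in time $(n/\varepsilon)^{O(k+m+1)}L^{O(1)}$. All constraints are met exactly.*

*Proof.* Let $\mathcal W$ be spanned by $h$ and the columns of $D^{-1}N$. Let $\Pi$ be the projection onto $\mathcal W$ that is orthogonal in the inner product defined by $D$. Then $N(I-\Pi)=0$, and therefore

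$$
\rho(x)=\rho(\Pi x)+(x-\Pi x)'D(x-\Pi x).
$$

Choose a rational diagonal $R$ with $D\preceq R^2\preceq(1+\varepsilon)D$. Apply Lemma 2.2 to the span of $R\mathcal W$, $R^{-1}D\mathcal W$ and the columns of $R^{-1}B'$.

For an optimal $x$, use the point $Rx$ and $v=R\Pi x$, and write the resulting point as $R\tilde x$. Then $B\tilde x=Bx$ and $\Pi\tilde x=\Pi x$, so $\rho(\tilde x)\le(1+\varepsilon)^3\rho(x)$. It remains to solve a convex quadratic program on each listed support and to rescale $\varepsilon$. □

This gives a fully polynomial scheme for sparse ridge regression of fixed rank. It also covers sparse minimum-variance portfolios with budget and return constraints, short sales allowed, under a fixed number of factors.

**Theorem 2.3.** *For every $k\ge0$ and $\varepsilon\le1/2$, the ratio $(1+\varepsilon)\kappa_k$ is attainable in time $(n/\varepsilon)^{O(k+1)}L^{O(1)}$.*

*Proof.* For $k\ge n/2$, try all supports. Otherwise apply Lemma 2.1 to $Q$ with $\delta\le\varepsilon\lambda_1$, using $\lambda_1\ge2^{-L^{O(1)}}$. Replace all but the $k$ smallest and $k$ largest entries of $\Lambda$ by their median, and conjugate by $\Gamma$ to obtain a matrix $A$.

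By Weyl's inequality, the quotient $w'Qw/w'Aw$ varies over $w\ne0$ by a factor of at most $(1+O(\varepsilon))\kappa_k$. The matrix $A$ is a multiple of $I$ plus a matrix of rank at most $2k$, so Theorem 2.2 applies. □

## 3 Solution scheme for eigenvalues on many scales

Theorem 2.3 is polynomial only for fixed $k$. This section handles logarithmically many outlying eigenvalues.

**Theorem 3.1.** *Fix $C\ge1$ and $\varepsilon>0$. On instances with $\lambda_n\le C\bar\lambda$ and $\kappa_j\le Cn^{C/j}$ for all $j\ge C$, the ratio $(1+\varepsilon)\kappa_{\lceil C\log n\rceil}$ is attainable in polynomial time.*

We first reduce the problem to matching a few smooth statistics of a vector $\beta$ of dimension $O(\log n)$. We then build $\beta$ one scale at a time, merging partial vectors that respond alike to all the remaining scales.

### 3.1 Smoothing and rounding

We may assume that $n$ is large and $h\notin\Delta(s)$. Form $A$ as in Theorem 2.3 with $k=\lceil C\log n\rceil$, and scale its median eigenvalue to 1. Let the columns of $U$ and $F$ be nonzero rational multiples of its $k$ bottom and $k$ top eigenvectors, and put

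$$
\Theta(x,\beta)=\|w\|^2+\|F'w\|^2+\|\beta\|^2,\qquad w=x-h-U\beta.
$$

Then $\min_\beta\Theta$ is a quadratic form in $x-h$ with eigenvalues $1/(1+\|U^j\|^2)$, $1+\|F^j\|^2$ and $1$. Choose the multiples so that it agrees with $A$ up to a factor $1+\varepsilon$. It now suffices to minimize $\Theta$ within ratio $1+O(\varepsilon)$.

After enlarging $C$ to a suitable integer, with $k$ unchanged, we have $\|F\|^2\le C$ and $\|U^j\|\le n^{C/j}$ for $j>C$. Let $(x^*,\beta^*)$ be optimal with value $\Theta^*$, and let $T^*$ be a set of $n-s$ zeros of $x^*$. By trying polynomially many scalings of $h$ by powers of 2, we may assume $\Theta^*\in[1/8,1/2]$.

The first $C$ columns of $U$ may be arbitrarily long, and we remove them as follows. Restrict the rows in $T^*$ to these columns, add the $C$ unit rows, and choose a dominating subset as in Lemma 2.2. The first $C$ coordinates of $\beta^*$ are determined by their products with the chosen rows. Each product is within $n^{O(1)}$ of a known number, namely $-h_i$ or $0$. Enumerate the subset, and enumerate the products to accuracy $n^{-2}$. By domination, the right guess changes $\beta^*$ and $w_{T^*}$ by $O(1/n)$. Outside $T^*$ we adjust $x^*$ to keep $w$ unchanged. We then absorb these columns into $h$.

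It remains to solve, with additive error $O(\varepsilon)$, a problem of the same form in which $\Theta^*\le1$ and

$$
\|U^j\|\le2^{\ell/j}\quad\text{for all }j. \tag{3}
$$

Here $\ell=O(\log n)$ is a power of 4, chosen to be a sufficiently large multiple of $\log n$.

Fix a small rational $\eta>0$. Call $i$ *heavy* if $\|F_i\|^2>\eta$, and *light* otherwise. There are $O(\log n)$ heavy indices, so we can guess which of them lie in $T^*$. Put $\zeta_i\equiv1$ for these and $\zeta_i\equiv0$ for the other heavy indices.

Let $\zeta$ be an even, piecewise quadratic $C^1$ function that equals 1 on $[0,1]$, decreases on $[1,1+\eta]$, and vanishes beyond. For light $i$ and a threshold $\sigma>0$, put $\zeta_i(t)=\zeta(t/\sigma)$. Thus $\zeta_i$ is a fractional decision to set coordinate $i$ to zero. For $b\in\mathbb R^n$ define

$$
Z(b)=\sigma^2\sum_i\zeta_i(b_i),\quad W(b)=\sum_i\zeta_i(b_i)b_i^2,\quad \chi(b)=\big(\zeta_i(b_i)b_i\big)_i,\quad Y(b)=F'\chi(b).
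$$

The scalar functions that make up $\nabla Z$, $\nabla W$ and $\chi$ are $O_\eta(1)$-Lipschitz and have $O(1)$ monotone pieces. Moreover $\zeta'^2=O_\eta(\zeta)$, and $\zeta'(t)=0$ unless $1\le|t|\le1+\eta$. Hence

$$
\|\nabla Z\|,\ \|\nabla W\|,\ \|\chi\|=O_\eta(\sqrt W),\qquad\text{and }\sqrt W\text{ is }O_\eta(1)\text{-Lipschitz}. \tag{4}
$$

Write $c(\alpha)=\|\alpha\|^2+\|F\alpha\|^2$. For any $\alpha$ and $b=h+U\beta-F\alpha$, expanding the squares gives

$$
\Theta(x,\beta)=\|x-b\|^2-c(\alpha)+\|\beta\|^2+\big\|F'(x-b)-(I+F'F)\alpha\big\|^2. \tag{5}
$$

In the next two lemmas, implied constants depend only on $C$.

**Lemma 3.1.** *There are $\sigma\in[\sqrt{\eta/n},\,2C]$ and $\alpha$ with $\|\alpha\|^2\le2C$ such that, at $b=h+U\beta^*-F\alpha$,*

$$
Y+(I+F'F)\alpha=0,\qquad Z\ge\sigma^2(n-s-\eta)+\eta,
$$

$$
W\le2C+2,\qquad W-c(\alpha)+\|\beta^*\|^2\le\Theta^*+O(\eta).
$$

*Proof.* Let $\phi_i(t)=\int_0^t2\tau\zeta_i(\tau)\,d\tau$. Since $\phi_i''\le2$, the function $\sum_i\phi_i(b_i)-c(\alpha)$ is strongly concave in $\alpha$. Its maximizer depends continuously on $\sigma$ and satisfies the first claim.

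Along this curve, $Z\le\sigma^2(n-s)+\eta$ holds at $\sigma=\sqrt{\eta/n}$. Increase $\sigma$ until equality holds or $\sigma=2C$.

Put $p=(1+\eta)^2$. For every $i$,

$$
\zeta_i(b_i)\,(b_i^2-p\sigma^2)\le p\,\mathbf 1_{T^*}(i)\,(b_i^2-\sigma^2).
$$

This is clear for heavy $i$. For light $i$ the left side is never positive, and the right side is negative only when $\zeta_i(b_i)=1$. Summing gives $W\le p(\|b_{T^*}\|^2+\eta)$.

Identity (5) at $(x^*,\beta^*)$ gives $\|b_{T^*}\|^2\le\Theta^*-\|\beta^*\|^2+c(\alpha)$. Furthermore,

$$
c(\alpha)=-(F\alpha)'\chi\le\|F\alpha\|\sqrt W,\qquad\|F\alpha\|^2\le\tfrac C{C+1}\,c(\alpha),
$$

so $c(\alpha)\le\frac C{C+1}W$. For small $\eta$ these inequalities yield $W\le2C+2$, $c(\alpha)\le2C$ and the last claim.

The bound on $Z$ is immediate if equality was reached. If $\sigma=2C$, then $\|b_{T^*}\|^2\le2C+1\le\sigma^2$. So $\zeta_i(b_i)=1$ on $T^*$, and $Z\ge\sigma^2(n-s)\ge\sigma^2(n-s-\eta)+\eta$. □

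The converse step uses pipage rounding [1].

**Lemma 3.2.** *If $W(b)=O(1)$ and $Z(b)\ge\sigma^2(n-s-\eta)$, one can find in polynomial time a set $T$ with $|T|\ge n-s$ and*

$$
\|b_T\|^2+\|F'b_T-Y(b)\|^2\le W(b)+O(\sqrt\eta).
$$

*Proof.* For $z\in[0,1]^n$ put

$$
\Psi(z)=\sum_iz_ib_i^2+\|F'(z\circ b)-Y(b)\|^2+2\eta\sum_iz_i(1-z_i)b_i^2.
$$

Start at $z_i=\zeta_i(b_i)$, where $\Psi\le(1+2\eta)W$ and only light coordinates are fractional. For light $i,j$, the function $\Psi$ is concave in the direction $e_i-e_j$, because $\|b_iF_i-b_jF_j\|^2\le2\eta(b_i^2+b_j^2)$. We can therefore move to a point with at most one fractional coordinate $j$, without increasing $\Psi$ or changing $\sum_i z_i$.

If that point has at least $n-s$ ones, round $z_j$ down. Otherwise $z_j\ge1-\eta$, and we round it up. Since $z_jb_j^2\le\Psi=O(1)$, the first sum increases by $O(\eta)$ and $F'(z\circ b)$ moves by $O(\sqrt\eta)$. Let $T$ be the set of ones. □

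### 3.2 Enumeration scale by scale

Fix $\sigma$ and $\alpha$, and write $b(\beta)=h-F\alpha+U\beta$. The *statistics* of $\beta$ are $\|\beta\|^2$ and the values of $Z$, $W$ and $Y$ at $b(\beta)$. Implied constants may now depend on $C$ and $\eta$. Those in the error bounds do not depend on $\delta$.

**Lemma 3.3.** *Fix $\delta>0$ with $1/\delta$ an integer. In polynomial time one can compute a list with the following property. For every $\beta^*$ with $\|\beta^*\|\le1$ and $W(b(\beta^*))\le2C+3$, some listed vector has statistics within $O(\delta)$ of those of $\beta^*$.*

*Proof.* Let block $t$ consist of the columns $j$ with $2^t\le j<2^{t+1}$, and put $D_t=2^{\ell/2^t}\ge2$. By (3), $\|U^j\|\le D_t$ for all $j\ge2^t$. Also

$$
\sum_t1/D_t\le1,\qquad D_t^{\,2^t}=2^\ell=n^{O(1)}. \tag{6}
$$

The *fine grid* has mesh $\delta/(\sqrt\ell D_t)$ in block $t$. The columns of $U$ are orthogonal, so rounding $\beta^*$ toward zero moves both $\beta^*$ and $b(\beta^*)$ by at most $\delta$. By (4), we may assume that $\beta^*$ lies on the fine grid and that $W(b(\beta^*))=O(1)$.

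*Step 1: a coarse guess spreads out the unknown part.* Since $\ell$ is large, we can choose weights $\mu_i>0$, each a power of $1/4$, with

$$
\sum_i\mu_i\le1,\qquad\sum_j\frac{U_{ij}^2}{\|U^j\|^2}+\|F_i\|^2\le\ell\mu_i.
$$

Put $\|u\|_*=(\sum_iu_i^4/\mu_i)^{1/4}$. By the Cauchy–Schwarz inequality,

$$
\|u_J\|\le\mu(J)^{1/4}\|u\|_*\qquad\text{for all }J\subseteq[n]. \tag{7}
$$

Round the coordinates of $\beta^*$ independently and without bias to adjacent multiples of $\ell^{-1/2}$. Call the result $\beta^0$, so that $\|\beta^0\|\le2$. Let $\gamma^t$ be the restriction of $\beta^*-\beta^0$ to the coordinates $j\ge2^t$. Then

$$
\mathbb E\,(U\gamma^t)_i^4\le3\Big(\sum_{j\ge2^t}U_{ij}^2/\ell\Big)^2\le3D_t^4\mu_i^2.
$$

By Markov's inequality and (6), some outcome satisfies

$$
\|U\gamma^t\|_*\le2D_t^2\quad\text{for all }t. \tag{8}
$$

There are only $2^{O(\ell)}$ candidates for $\beta^0$, because $\sqrt\ell\,\beta^0$ is an integer vector of $1$-norm at most $4\ell$ in dimension at most $\ell$. We try them all. This step is a discrete version of the dual Sudakov covering argument used in [4].

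*Step 2: close vectors.* Fix $t$, and put $D=D_t$, $\tau=\delta/D$ and $M=C_2(D^6/\delta)^4$. Call $\beta$ *admissible* if $W(b(\beta))\le C_1D^4$. Here $C_1$ and then $C_2$ are large integer constants.

Let $g$ range over the three scalar functions that give coordinate $i$ of $\nabla Z$, $\nabla W$ and $\chi$. The *type* of $b$ at $i$ is the list of integers

$$
\Big\lfloor\frac M{\sqrt{\mu_i}}\ g\Big(b_i+\frac{p\sqrt{\mu_i}}M\Big)\Big\rfloor,\qquad p\in\mathbb Z,\ |p|\le M^2,
$$

each truncated to $[-M^2,M^2]$. It is a step function of $b_i$ with $O(M^4)$ breakpoints.

Two admissible vectors are *close* if each of their statistics differs by at most $\tau$, and their types differ on a set of $\mu$-measure at most $1/M$.

> **Algorithm 1** (run for each $\beta^0$). Start with $\mathcal B=\{\beta^0\}$. For each block $t=0,1,\dots$ in turn:
>
> 1. Delete the inadmissible members of $\mathcal B$, and keep a maximal subset in which no two are close.
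> 2. Extend each survivor by adding, in block $t$, every fine-grid vector with entries in $[-\ell^{-1/2},\ell^{-1/2}]$.
>
> Output $\mathcal B$.

*Step 3: close vectors have close completions.* Let $b,\tilde b$ belong to close vectors, and let $\|u\|_*\le2D^2$. Then $\|u\|\le2D^2$. Let $J$ be the set of indices $i$ at which the types differ, or $|u_i|>\sqrt{M\mu_i}$, or $|g(b_i)|>\sqrt{M\mu_i}$ for some $g$. By (4), $\mu(J)=O(D^4/M)$. By (7), $\|u_J\|=O(D^3M^{-1/4})$.

For $i\notin J$, the type entries with $|p|\le M^{3/2}$ are $O(M^{3/2})$ and so are not truncated. Equality of types and the Lipschitz property then give

$$
|g(b_i+\theta u_i)-g(\tilde b_i+\theta u_i)|=O(\sqrt{\mu_i}/M),\qquad0\le\theta\le1.
$$

By (4), the gradients of $Z$ and $W$ have norm $O(D^2)$ along both segments. Integrating over $\theta$, and treating $J$ and its complement separately, we get

$$
\big|Z(b+u)-Z(b)-Z(\tilde b+u)+Z(\tilde b)\big|=O(D^2/M)+O(D^5M^{-1/4})\le\tau.
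$$

The same bound holds for $W$. The corresponding difference for $\chi$ has norm $O(1/M)+O(\|u_J\|)$, so the bound also holds for $Y$.

At stage $t$, all members of $\mathcal B$ agree on the coordinates $j\ge2^t$. Adding $\gamma^t$ therefore changes their squared norms by the same amount. Taking $u=U\gamma^t$, we conclude that replacing $\beta$ by a close vector changes each statistic of its *completion* $\beta+\gamma^t$ by at most $2\delta/D_t$.

Initially, the completion of $\beta^0$ is $\beta^*$. Suppose that at stage $t$ some member has a completion with statistics within $\sum_{t'<t}2\delta/D_{t'}$ of those of $\beta^*$. That completion has $W=O(1)$, so the member is admissible by (4) and (8). It is close to a survivor, and one extension of this survivor has the same completion as the survivor. By induction and (6), the output contains a vector with statistics within $2\delta$ of those of $\beta^*$.

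*Step 4: there are polynomially many survivors.* At stage $t$ the vectors $b(\beta)$ lie in an affine space of dimension at most $d=2^t$. Since $D\ge2$ and $\delta$ is fixed, both $M$ and $1/\tau$ are $D^{O(1)}$. We partition the admissible members in three ways.

First, the three scalar statistics are $O(n^{O(1)})$. Cutting their ranges into intervals of length $\tau$ gives polynomially many classes.

Second, suppose that $P\ge2$ members pairwise differ in type on sets of measure above $1/(2M)$. We use Dudley's argument [12]. With positive probability, a sample of $\lceil4M\ln P\rceil$ indices drawn proportionally to $\mu$ separates every pair. The types on this sample are determined by the signs of $O(M^5\ln P)$ affine functions. By (2),

$$
P^{1/d}=O(M^5)\,\big(1+\ln P^{1/d}\big),
$$

and so $P\le D^{O(d)}$. A maximal such set gives $D^{O(d)}$ classes, within each of which types differ on measure at most $1/M$.

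Third, suppose that $P$ members have values of $Y$ pairwise more than $\tau/2$ apart. Let $\tilde\chi$ be obtained from $\chi$ by rounding each $\zeta_i$ down to a multiple of $\omega^2$. Then $\|\chi-\tilde\chi\|\le\omega\sqrt W$. For a suitable $\omega=D^{-O(1)}$ we thus have $\|F'\tilde\chi-Y\|\le\tau/16$. Each coordinate of $\tilde\chi$ is piecewise linear with $D^{O(1)}$ pieces.

Put each $i$ into a set $R$ independently with probability $\pi_i=\min\{1,K\ell\mu_i\}$, and let $\hat Y=\sum_{i\in R}F_i'\tilde\chi_i/\pi_i$. Since $\|F_i\|^2\le\ell\mu_i$,

$$
\mathbb E\|\hat Y-F'\tilde\chi\|^2\le W/K.
$$

For a suitable $K=D^{O(1)}$, Markov's inequality gives an $R$ with $|R|\le2K\ell$ for which at least $P/2$ members satisfy $\|\hat Y-Y\|\le\tau/8$. Their values of $\hat Y$ are $\tau/4$-separated and have norm $O(D^2)$.

The map $\hat Y$ is affine on each sign class of $\ell D^{O(1)}$ affine functions. Since $\ell/d=\log D$, there are $D^{O(d)}$ such classes by (2). The image of each class has dimension at most $d$, so by volume it contains $D^{O(d)}$ of the separated values. Hence $P\le D^{O(d)}$. A maximal such set gives $D^{O(d)}$ classes, within each of which $Y$ varies by at most $\tau$.

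Each cell of the common refinement of the three partitions contains at most one survivor. Each survivor has $D^{O(d)}$ extensions. By (6), all these numbers are polynomial in $n$. □

*Proof of Theorem 3.1.* Enumerate $\sigma$ on a sufficiently fine grid of mesh $n^{-O(1)}$. Enumerate $\alpha$ on the grid of mesh $\delta/\sqrt\ell$ in the ball $\|\alpha\|^2\le2C$, which has $2^{O(\ell)}$ points. By (4), rounding the pair of Lemma 3.1 to these grids changes each expression in that lemma by $O(\delta)$.

Apply Lemma 3.3 for every pair, with $\delta$ small compared with $\eta$. For some pair and some listed $\beta$, we have $W\le2C+3$ and

$$
Z\ge\sigma^2(n-s-\eta),\qquad\|Y+(I+F'F)\alpha\|\le\eta,\qquad W-c(\alpha)+\|\beta\|^2\le\Theta^*+O_C(\eta).
$$

Let $T$ be given by Lemma 3.2, and put $x=b-b_T\in\Delta(s)$. By (5), $\Theta(x,\beta)\le\Theta^*+O_C(\sqrt\eta)$. We choose $\eta$ small and return the best feasible point found. □

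## 4 Lower bounds

### 4.1 Embedding into a prescribed spectrum

The following lemma is an algorithmic special case of the converse to Cauchy interlacing [13]. We combine it with a device that forces coordinates into the support.

**Lemma 4.1.** *Let $\lambda$ be a rational spectrum. Let $(Q_0,h_0,s_0)$ be an instance of dimension $m\le n/2$ whose eigenvalues can be ordered so that the $i$-th lies in $[\lambda_i,\lambda_{n+1-i}]$. In time polynomial in the input and in $\log(1/\xi)$, one can construct a rational instance with spectrum exactly $\lambda$ and the same optimal value up to a factor $1\pm\xi$.*

*Proof.* Apply Lemma 2.1 to $Q_0^{-1}$. By bipartite matching, order $\Lambda$ so that $\Lambda_{ii}$ is within $\delta$ of $[1/\lambda_{n+1-i},1/\lambda_i]$.

Start from $\operatorname{diag}(1/\lambda_1,\dots,1/\lambda_n)$. For each $i\le m$, apply a rational rotation in the plane $(i,n+1-i)$ that brings entry $(i,i)$ within $2\delta$ of $\Lambda_{ii}$. These planes are disjoint, so the leading $m\times m$ block stays diagonal. Conjugating by $\Gamma\oplus I$ gives a matrix $\Sigma$ whose leading block is within $3\delta$ of $Q_0^{-1}$.

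Put $Q=\Sigma^{-1}$, $h=(h_0,K,\dots,K)$ and $s=s_0+n-m$, where $\lambda_1K^2>\lambda_n\|h_0\|^2$. Since $\lambda_1\|h_T\|^2\le\rho(T)\le\lambda_n\|h_T\|^2$, every optimal zero set lies in $[m]$. The claim follows from (1) for small $\delta$. □

We use the lemma in two situations, with $r\le n/2$.

- **(A)** We have $m\le n/2$, and all but at most $r$ eigenvalues of $Q_0$ equal $\bar\lambda$. The others lie in $[\lambda_r,\lambda_{n+1-r}]$.
- **(B)** We have $m\le r$, and all eigenvalues of $Q_0$ lie in $[\lambda_{r+1},\lambda_{n-r}]$.

The error $\xi$ can be made negligible compared with every gap below, and we omit it.

### 4.2 Encoding formulas

Take a formula with $\nu$ clauses and at most $3\nu$ variables. As in [20], split the variables into groups of at most $q$, and represent group $j$ by an integer $\beta_j\in\{0,\dots,2^q-1\}$. We introduce linear forms $g$, each with a finite set $A_g$ of allowed integer values.

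- For group $j$, take $g=\beta_j$ and $A_g=\{0,\dots,2^q-1\}$.
- For a clause meeting the distinct groups $j_1,j_2,j_3$, take $g=\beta_{j_1}+2^q\beta_{j_2}+4^q\beta_{j_3}$, omitting terms if it meets fewer groups. Let $A_g$ be the set of values of $g$ at the assignments that satisfy the clause.

Then $\sum_g|A_g|\le4\nu8^q$. Say that a real vector $\beta$ *fits* $g$ if $\operatorname{dist}(g(\beta),A_g)<4^{-q}/8$. Rounding the group coordinates shows:

$$
\text{if }\beta\text{ fits a clause and its groups, then the rounded assignment satisfies that clause.} \tag{9}
$$

Indeed, rounding moves $g(\beta)$ by less than $3/8$, and $g$ is injective on the assignments of its groups.

**Lemma 4.2.** *One can construct $\psi(z)=a_0+a'z+z'Hz$ on $\{0,1\}^N$ whose minimum is $0$ if the formula is satisfiable and at least $1$ otherwise. Its coefficients have magnitude $(\nu2^q)^{O(1)}$, and $\operatorname{rank}H\le\lceil3\nu/q\rceil$. We may require either*

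*(a) $H\succeq0$ and $N\le3\nu$, with construction time $(\nu q)^{O(1)}$; or*

*(b) $H\preceq0$ and $N\le4\nu8^q$, with construction time $(\nu2^q)^{O(1)}$.*

Part (b) concerns norm maximization over zonotopes, whose parameterized hardness was established in [7], [10]. We need explicit sizes for all ranks, and give a direct proof.

*Proof.* (a) Write clause $j$ as $e_j(z)=0$, where $e_j$ is affine with values in $\{-1,0,1,2\}$. Split the clauses into batches of at most $q$. Let $\psi$ be the sum over batches of $(\sum_j3^je_j(z))^2$, with $j$ numbered from 0 within each batch. Successive reduction modulo 3 shows that a term vanishes only if all its $e_j$ vanish.

(b) For a set $A=\{t_0<\dots<t_p\}$,

$$
\operatorname{dist}(t,A)^2=\min_{z\in\{0,1\}^p}\ (t-t_0)^2+\sum_{i=1}^pz_i(t_i-t_{i-1})(t_i+t_{i-1}-2t).
$$

This holds because the negative coefficients form an initial segment, over which the sum telescopes. Hence $\sum_g\operatorname{dist}(g(\beta),A_g)^2$ is the minimum over binary $z$ of

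$$
\beta'G\beta-2\beta'(y+Bz)+\text{affine}(z),
$$

where $G\succeq I$. Minimizing over $\beta$ gives a quadratic in $z$ with matrix $-B'G^{-1}B$. Multiply it by $64\cdot16^q$ and use (9). □

We say that a decision instance is *encoded in $\lambda$ with gap $\varrho$* if we can construct, in polynomial time, an instance of $(\mathcal P)$ with spectrum $\lambda$ and a number $t>0$ such that $v(\mathcal P)\le t$ for a yes answer and $v(\mathcal P)>\varrho t$ for a no answer. An algorithm with ratio $\varrho$ then decides the instance.

**Theorem 4.1.** *There are constants $c,C_0>0$, depending only on $d_0$ and $\gamma_0$, such that the following hold for every rational spectrum $\lambda$ and every $1\le r<n/2$.*

*(a) Every formula with $\nu\le cE(n,k^\circ)$ clauses is encoded with gap $1$.*

*(b) If $\kappa_r>1$, every formula with $\nu\le cE(n,r)$ is encoded with gap $1+n^{-C_0}\min\{1,\kappa_r-1\}$.*

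*(c) If $\lambda_r<\bar\lambda$, every gap formula with $\nu\le cE(n,r)$ is encoded with gap $(\bar\lambda/\lambda_r-1)\,2^{-C_0\lceil\nu/r\rceil}$.*

*(d) If $\kappa_r>1$, every gap formula with $\nu\le cr$ is encoded with gap $1+c(\kappa_r-1)$.*

*(e) For rational constants $\kappa>\varrho\ge1$ there is an $\eta>0$ such that, if $\kappa_r\ge\kappa$, every SSEH instance with parameter $\eta$ and order at most $r$ is encoded with gap $\varrho$.*

*Proof.* For $\nu\le E(n,r)/512$ and $q=\lceil3\nu/r\rceil$, we have

$$
\lceil3\nu/q\rceil\le r,\qquad4\nu8^q\le n/4. \tag{10}
$$

Indeed, with $u=2n/r$ we get $4\nu8^q\le\frac r{16}u^{9/512}\log u\le\frac{ru}8$.

*Parts (a) and (b).* Take $\psi$ from Lemma 4.2, and let $K\ge1$ bound $\|H\|$, $\|a\|_\infty$ and $|a_0|$. For $0<\theta\le1$, put $\eta=\theta/(24K^2N)$ and define an instance of dimension $2N$ by

$$
Q_0=\bar\lambda\,\big(I+\eta(H\oplus0)\big),\qquad h_0=\mathbf 1+\tfrac\eta2(a,0),\qquad s_0=N.
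$$

Let $T$ have size $N$ and complement $S$, and let $z$ indicate $T\cap[N]$. Every binary $z$ arises in this way. The value $\rho(T)$ is the quadratic form of the Schur complement of $(Q_0)_{SS}$, evaluated at $(h_0)_T$. The Schur correction has norm at most $2\bar\lambda\eta^2K^2$. Expanding gives

$$
\big|\rho(T)/\bar\lambda-N-\eta(\psi(z)-a_0)\big|\le6\eta^2K^2N\le\eta/4.
$$

The two cases are thus separated by a factor of at least $1+\eta/(4N)$. All but $\operatorname{rank}H$ eigenvalues of $Q_0$ equal $\bar\lambda$. The others differ from $\bar\lambda$ by at most $\theta\bar\lambda/24$, on the side given by the sign of $H$.

For (b), take $\theta=\min\{1,\kappa_r-1\}$. Then $\lambda_{n+1-r}\ge(1+\theta/4)\bar\lambda$ or $\lambda_r\le(1-\theta/4)\bar\lambda$. Use the corresponding part of Lemma 4.2, with $q$ as in (10). Then $K=n^{O(1)}$, and situation (A) applies.

For (a), suppose first that $\lambda_n=\bar\lambda$. Then $k^\circ<n/2$, and we use Lemma 4.2(b) with $r=k^\circ$ and $\theta=1-\lambda_r/\bar\lambda$. If $\lambda_n>\bar\lambda$, use Lemma 4.2(a) with $q=3\nu$ and $\theta=\min\{1,\lambda_n/\bar\lambda-1\}$. Now $H$ has rank at most one, and $2N\le n/2$ because $E(n,k^\circ)\le2n$. Situation (A) applies in both cases.

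*Part (c).* Take $q$ as in (10). Create one coordinate for each pair $(g,t)$ with $t\in A_g$. Give it the entry $t$ in $h_0$ and the row $g$ in a matrix $U$. Each row of $U$ has at most three nonzero entries, all at most $4^q$. Each column has $2^{O(q)}$ nonzero entries, by the occurrence bound. So $\|U\|^2=2^{O(q)}$.

Put $Q_0=\bar\lambda(I+\tau UU')^{-1}$ with $\tau=(\bar\lambda/\lambda_r-1)2^{-O(q)}$, chosen so that (A) applies. Require $|T|$ to equal the number of forms. By (1),

$$
\rho(T)/\bar\lambda=\min_\beta\ \sum_{(g,t)\in T}(g(\beta)-t)^2+\|\beta\|^2/\tau.
$$

A satisfying assignment gives a value of at most $3\nu4^q/\tau$.

Now let the formula be unsatisfiable, and fix $T$ and $\beta$. Let $u$ count the pairs in $T$ with $|g(\beta)-t|\ge4^{-q}/8$. Each form occurs in at most one of the other pairs of $T$, so $\beta$ fits all but at most $u$ forms. By (9), some assignment violates at most $(1+qd_0)u$ clauses. Hence $u\ge\gamma_0\nu/(1+qd_0)$, and the value is at least $\nu2^{-O(q)}$. The gap is $\tau2^{-O(q)}$, as claimed.

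*Part (d).* Let the formula have $p\le3\nu$ variables. Use $2p$ coordinates for the literals and $2p$ further coordinates, called anchors. Let $V$ be the subspace of vectors $y$ for which all anchors, all sums $y_l+y_{\neg l}$, and all sums over the literals of a clause have one common value $\tau$. With $P_V$ the orthogonal projection onto $V$, put

$$
Q_0=\lambda_{r+1}\big(I+(\kappa_r-1)(I-P_V)\big),\qquad h_0=\mathbf 1,\qquad s_0=p.
$$

Situation (B) applies. For feasible $x$, the vector $y=\mathbf 1-x$ equals 1 on a set $T$ of size $3p$, and

$$
\rho(x)/\lambda_{r+1}\ge3p+(\kappa_r-1)\|y-P_Vy\|^2.
$$

A satisfying assignment gives the value $3p$.

For an unsatisfiable formula, put $\hat y=P_Vy$. Call $i$ good if $|y_i-\hat y_i|<1/20$, and let $u$ count the other indices. Suppose $u<p$. Then $T$ contains a good anchor, so the common value of $\hat y$ satisfies $|\tau-1|<1/20$.

The set $T$ also contains at least $p-u$ good literals $l$. Each has $|\hat y_l-1|<1/20$ and $|\hat y_{\neg l}|<1/10$, so no two are complementary. Set them true. In a clause whose three variables have been set, the number of true literals is within $7/20$ of 1, and so equals 1. Thus $d_0u\ge\gamma_0\nu$.

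In all cases $u=\Omega(p)$. Hence $\|y-\hat y\|^2\ge u/400=\Omega(p)$, which gives the gap.

*Part (e).* This reduction is in the spirit of [18]. Put

$$
Q_0=\kappa\lambda_{r+1}\big(I+(\kappa-1)P^2\big)^{-1},\qquad h_0=\mathbf 1,\qquad|T|=t.
$$

Situation (B) applies. We divide all values by $\kappa\lambda_{r+1}$.

In the yes case, $\|P\mathbf 1_T\|^2\ge(1-2\eta)t$ for some $T$. Since $(1+(\kappa-1)u)^{-1}\le1/\kappa+1-u$ on $[0,1]$, the point $x=\mathbf 1-\mathbf 1_T$ has value at most $(1/\kappa+2\eta)t$.

In the no case, averaging over the $t$-subsets of a set $X$ with $t\le|X|\le2t$ gives $\mathbf 1_X'P\mathbf 1_X\le6\eta t$. So the $t$ largest entries of $P\mathbf 1_T$ sum to at most $6\eta t$, and all its other entries are at most $6\eta$. The entries lie in $[0,1]$ and sum to $t$, whence $\|P\mathbf 1_T\|^2\le12\eta t$. By (1) and the Cauchy–Schwarz inequality, every $T$ has value at least $t/(1+12\eta\kappa)$. The gap tends to $\kappa$ as $\eta\to0$. □

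### 4.3 Proof of Theorem 2.1

Suppose that, given $n$, we can decide all formulas with at most $\nu(n)$ clauses in time $t(n)$, where $\nu(n)$ is computable in time $n^{O(1)}$. On a given formula, run this procedure in parallel for all eligible $n$, giving the $n$-th run a share of order $n^{-2}$ of the time. ETH then implies

$$
t(n)\ge2^{\Omega(\nu(n))}/n^{O(1)}\quad\text{whenever }\nu(n)\text{ is large}. \tag{11}
$$

Gap-ETH gives the same conclusion for gap formulas. Finitely many dimensions never affect the conditions of the theorem, since $\kappa_j=1$ for $j\ge n/2$.

*(i)* Under the first condition, $\kappa_{\lceil C\log n\rceil}\le2C$, and Theorem 3.1 gives a constant ratio. Under the second condition, apply Theorem 3.1 with the constant $C'=\max\{2,C/\varepsilon\}$, where $\varepsilon\le1$. Then $\kappa_{\lceil C'\log n\rceil}\le(1+\varepsilon)2^\varepsilon$, which gives an approximation scheme.

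Conversely, suppose that a ratio $\varrho>1$ is attainable in polynomial time. Let $\nu=\lceil C_1\log n\rceil$ for a large constant $C_1$, and put $r=\lceil\nu/c\rceil$. By (11), there are only finitely many $n$ for which Theorem 4.1 encodes the gap formulas with at most $\nu$ clauses with gap $\varrho$.

For all other $n$, part (d) gives $\kappa_j\le1+(\varrho-1)/c$ for $j\ge r$. If $C\le j\le r$ and $C$ and $n$ are large, then $\nu\le cE(n,j)$, and part (c) gives

$$
\kappa_j\le\frac{\lambda_n}{\bar\lambda}\cdot\frac{\bar\lambda}{\lambda_j}\le O(1)\cdot\big(1+\varrho\,2^{C_0(1+\nu/j)}\big)\le n^{C/j}.
$$

The last step uses $j=O(\log n)$. Thus $\kappa_j\le(1+(\varrho-1)/c)\,n^{C/j}$ for all $j\ge C$. This proves that both conditions are necessary.

*(ii)* Sufficiency follows from Theorem 2.3, using the condition for $p+1$ and $\varepsilon=n^{-p-1}$. If the condition fails for $p$, then for every $k$ there are infinitely many $n$ with $\kappa_k>1+n^{-p}$. By Theorem 4.1(b) and (11), the ratio $1+n^{-p-C_0}$ needs time $n^{\Omega(k)-O(1)}$ on these dimensions. Since $k$ is arbitrary, it is not attainable in polynomial time.

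*(iii)* Theorem 2.3 with $k=\lceil n^{\gamma/2}\rceil$ attains every ratio above $\kappa^*$. Now let $1\le\varrho<\kappa<\kappa^*$ be rational. For some $\gamma>0$, infinitely many $n$ have $\kappa_{\lceil n^\gamma\rceil}\ge\kappa$. By SSEH and Theorem 4.1(e), formulas with $n^{\Omega(\gamma)}$ clauses are encoded in these spectra with gap $\varrho$. By (11), the ratio $\varrho$ needs time $2^{n^{\Omega(\gamma)}}$.

*(iv)* Combine Proposition 2.1, Theorem 4.1(a) and (11). Note that $E(n,k^\circ)=O(\log n)$ holds exactly when $k^\circ$ is bounded. □

## 5 Illustrative example

**Example 5.1.** We compare four spectral classes, assuming Gap-ETH, which implies ETH.

| Spectrum | Exact solution | Polynomial-time approximation |
|---|---|---|
| $(\frac12,1,\dots,1)$ | polynomial | exact |
| $(1,\dots,1,2)$ | $2^{\Theta(n)}$ | fully polynomial scheme |
| $\lambda_j=2^{-\lfloor(\log n)/j\rfloor}$ | $n^{\Theta(\log n)}$ | approximation scheme, but no fully polynomial one |
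| $\lceil\log\log\log n\rceil$ eigenvalues $1/n$, the rest $1$ | $n^{\Theta(\log\log\log n)}$ | no constant ratio |

The first two rows show that exact solvability depends on which side of the bulk a single eigenvalue lies.

The last two rows show that neither the number of outlying eigenvalues nor the volume of the objective ellipsoid decides approximability. In the third row $\det Q=n^{-\Theta(\log\log n)}$, so covering the ellipsoid by balls along its long axes takes superpolynomially many balls. Nevertheless $\kappa_j\le n^{1/j}$, and Theorem 3.1 applies. The fourth row has fewer outlying eigenvalues and a smaller ellipsoid. However, $\kappa_j=n$ for every fixed $j$ and large $n$, which violates the first condition of Theorem 2.1(i).

## 6 Conclusions

Under the stated hypotheses, the degree of freedom of Gao and Li determines the exact complexity of $(\mathcal P)$ for every spectral class. The trimmed condition numbers determine its approximability at inverse polynomial accuracy and in subexponential time. When the largest eigenvalue is comparable to the median, the decay $\kappa_j\le Cn^{C/j}$ is the exact boundary of polynomial-time approximation within a constant ratio.

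We have not removed the assumption that $\lambda_n/\bar\lambda$ is bounded from this last result. Without it, Theorem 2.3 shows that the same decay conditions suffice in time $n^{O(\log n)}L^{O(1)}$. Whether they suffice in polynomial time remains open.
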